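# Disagreeing in Advance: The Exact Price of Choosing a Surrogate Before Its Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A disagreement bound certifies a target model by adding the certificate of a surrogate to the disagreement between the two models. In practice, the surrogate is often chosen without looking at the target. We determine what this costs for the zero-one loss. Choosing the surrogate with the tightest certificate can lose a factor 3. We show that a linear program turns any finite collection of certified surrogates into a single one that loses at most a factor 2, for all targets at once and without new labels. The price is a factor 9/8 on the surrogate's own bound. Both constants are optimal, and we give the full trade-off. Against all PAC-Bayes posteriors and compressed models, we then find the exact worst-case certificate as a function of training error and complexity. It is attained by a learner that rewards hypotheses for disagreeing with it.

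## 1 Introduction

A model that has seen every label can still be certified with unlabeled data. It suffices to certify a surrogate and to measure how often the two models disagree. This idea appears in Bax et al. (1997), Kääriäinen (2005) and Bax and Le (2015). Recently, Bazinet et al. (2026) and Göring et al. (2026) used it to obtain non-vacuous bounds for unmodified deep networks.

The best surrogate depends on the target. Yet Bazinet et al. obtain their MNIST and CIFAR10 results by selecting surrogates on their own bounds alone, and they list the resulting lack of control over the disagreement as a limitation. Their way of gaining control is to fit the surrogate to each target. We ask whether this is needed:

> *How good can a surrogate be if it must be chosen before the target is known, and how should it be chosen?*

We call such a surrogate *blind*, and we call one that is selected for the target *tailored*. Table 1 summarizes the answer.

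**Table 1.** Certificate for a target at disagreement $\theta$ from a candidate surrogate with bound $B$, omitting sampling terms. In the last row, the candidate has training error $r$ and KL divergence $\kappa n$. The function $F$ is defined in Section 3.2.

| Surrogate | Blind | Guarantee | Matching lower bound |
|---|---|---|---|
| Tailored | no | $B+\theta$ | |
| Tightest own bound | yes | $3B+\theta$ | Proposition 2 |
| **Theorem 1** | yes | $2B+\theta$ | Proposition 2 |
| **Theorem 3** | up to one scalar parameter | $2F(r,\kappa)+\theta$ | Theorem 4 |

Section 3 states the results and Section 4 works through three examples. The proofs are in Appendix B.

## 2 Background and Notation

Let $\mathcal D$ be a distribution over $\mathcal X\times\{1,\dots,C\}$, and let $S\sim\mathcal D^n$ be the training set. The disagreement set $U=(x_1,\dots,x_m)$ consists of the inputs of $m$ further independent examples, whose labels are hidden.

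A predictor maps $\mathcal X$ to the probability simplex $\Delta_C$. Labels and deterministic predictions are identified with vertices of $\Delta_C$. For $p,q\in\Delta_C$, let
$$d(p,q)=1-\langle p,q\rangle .$$
This is the probability that independent draws from $p$ and $q$ differ, so it satisfies the triangle inequality. The true risk and the true disagreement are
$$R(g)=\mathbb E\,d(g(x),y),\qquad d_{\mathcal D}(g,f)=\mathbb E\,d(g(x),f(x)).$$
We write $\widehat R_S$ for the empirical risk on $S$ and $d_U$ for the empirical disagreement on $U$. The disagreement bound rests on the inequality $R(f)\le R(g)+d_{\mathcal D}(g,f)$.

### 2.1 PAC-Bayes and Model Compression

Let $P$ be a prior over deterministic classifiers, independent of $S$. If the prior is pretrained, $S$ denotes the remaining data. We identify a posterior $Q$ with the predictor $Q(x)=\mathbb E_{h\sim Q}\,h(x)$.

Let $\mathrm{kl}$ be the binary relative entropy, and let $\mathrm{kl}^{-1}(r,\kappa)=\sup\{u:\mathrm{kl}(r,u)\le\kappa\}$. The standard certificate of $Q$ (Maurer, 2004) is
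$$\mathrm{kl}^{-1}\Big(\widehat R_S(Q),\ \tfrac1n\big[\mathrm{KL}(Q\|P)+\ln\tfrac{2\sqrt n}{\delta}\big]\Big).$$
A model with a prefix-free code of $\ell$ bits is a point mass with $\mathrm{KL}\le\ell\ln2$ under the prior induced by the code.

### 2.2 Other Related Frameworks

The central classifier bound of Bax et al. (1997) validates one classifier and transfers its bound to a classifier chosen by early stopping. Balsubramani and Freund (2015) consider all labelings of an unlabeled set that are compatible with given risk bounds, and minimize the worst-case error over them. We use their polytope of labelings with a different objective.

In density estimation, Bousquet et al. (2019) showed that the optimal approximation factor is 3 for proper learners and 2 for improper ones. The minimax step in Theorem 1 follows their argument. The trade-off between that factor and the surrogate's own bound requires a new inequality, Lemma S1.

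Theorem 3 builds on the aggregating algorithm (Vovk, 1990), on losses that depend on the expert (Chernov and Vovk, 2009), and on progressive validation (Blum et al., 1999). The function $F$ is the optimized binary mistake bound of Cesa-Bianchi et al. (1997), whose leading term for a nearly perfect expert was extended to several classes by Brânzei and Peres (2019). Those bounds concern the learner's own errors. We must also control its true disagreement with every hypothesis.

To our knowledge, the cost of choosing a surrogate blindly has not been studied before.

## 3 Blind Surrogates

**Guarantee sketch.** *We seek a surrogate $g$ and a valid bound $b$ on its risk such that, for every certified candidate $h$,*
$$b+d_{\mathcal D}(g,h)\le \Phi(h).$$
*By the triangle inequality, every target $f$ then receives a certificate of at most $\min_h\{\Phi(h)+d_{\mathcal D}(h,f)\}$.*

Suppose that $g$ is the candidate with the smallest bound, and that $h$ has bound $B$. Then $d_{\mathcal D}(g,h)\le R(g)+R(h)$ gives $\Phi(h)=3B$. We improve on this in two settings.

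**Setting #1: Combining existing surrogates.** We are given finitely many certified candidates. They may come from random coresets, sample compression, model compression, PAC-Bayes theory or any mix of these.

**Setting #2: Training the surrogate.** We are given a prior, and we compete with all posteriors at once.

### 3.1 Combining Certified Surrogates

For $c\in[2,3]$, define
$$\alpha(c)=1+\frac{(3-c)^2}{8(c-1)},$$
so that $\alpha(2)=9/8$ and $\alpha(3)=1$.

A disagreement bound evaluates the surrogate only on $U$. We may therefore take the surrogate to be a soft labeling $g\in\Delta_C^m$ of $U$. Let $\mathbf y\in\Delta_C^m$ denote the hidden labels.

**Theorem 1.** *Let the predictors $h_1,\dots,h_N$ and the numbers $B_1,\dots,B_N$ be computed from $S$. Suppose that, with probability at least $1-\delta$, we have $R(h_j)\le B_j$ for all $j$. Put $B'_j=B_j+\sqrt{\ln(N/\delta)/(2m)}$ and fix $c\in[2,3]$.*

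*There is a linear program of polynomial size, which uses only the $B'_j$ and the candidates' predictions on $U$, with the following property. With probability at least $1-2\delta$, it returns $g\in\Delta_C^m$ and $b$ such that*
$$d_U(g,\mathbf y)\le b\le\alpha(c)\min_j B'_j \tag{1}$$
*and, simultaneously for all predictors $f$,*
$$b+d_U(g,f)\le\min_j\big\{c\,B'_j+d_U(h_j,f)\big\}. \tag{2}$$
*For any target $f$ that is independent of $(U,\mathbf y)$, with probability at least $1-3\delta$,*
$$R(f)\le b+d_U(g,f)+\sqrt{\ln(1/\delta)/(2m)} .$$

The trade-off cannot be improved, even with full knowledge of $\mathcal D$.

**Proposition 2.** *Let $\mathcal X$ be a single point, let $C=2$, and let $h_1,h_2$ be the constant classifiers. Suppose that a predictor $g$ satisfies $R(g)+d_{\mathcal D}(g,h_j)\le c\,R(h_j)$ for $j=1,2$.*

1. *If $\Pr(y=1)=\frac12$, then $c\ge2$.*
2. *If $c\in[2,3]$ and $\Pr(y=1)=\frac{c+1}{3c-1}$, then $R(g)\ge\alpha(c)\min_jR(h_j)$.*

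Thus any rule whose surrogate is always as accurate as the best candidate loses a factor 3 in the worst case. To do better, a blind surrogate must sometimes give up accuracy.

### 3.2 Training a Blind Surrogate

For $0\le r\le u$, define
$$\Gamma(r,u)=r\ln\frac ru+(2u-r)\ln\frac{2u-r}{u},$$
with the convention $0\ln0=0$. We have $\Gamma(r,r)=0$ and $\partial_u\Gamma=2\ln(2-r/u)$. Hence there is a unique $u\ge r$ with $\Gamma(r,u)=\kappa$, which we denote by $F(r,\kappa)$.

This function lies below the PAC-Bayes curve. To see this, let $t=u-r>0$ and $\chi(s)=(s+t)\ln(1+t/s)$. Then $\Gamma(r,u)-\mathrm{kl}(r,u)=\chi(u)-\chi(1-u)$, and $\chi$ is strictly decreasing. It follows that
$$F(r,\kappa)<\mathrm{kl}^{-1}(r,\kappa)\qquad\text{whenever }\kappa>0\text{ and }\mathrm{kl}^{-1}(r,\kappa)<\tfrac12 .$$

**The algorithm.** Fix $\varepsilon\in(0,1]$. Let $L=\ln(4n/\delta)$, $\Lambda=5\sqrt{nL}$ and $\mathcal A=\{\frac1n,\frac2n,\dots\}\cap(0,\ln2)$. For $a\in\mathcal A$, put
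$$\beta=2e^{-a}-1,\qquad\sigma=2(e^a-1)/a .$$

Start with weights $w\equiv1$. At step $s$, let $Q_s$ be the posterior proportional to $w\,dP$. Let $g_s(x)$ be the Euclidean projection of $\sigma Q_s(x)$ onto $\Delta_C$, which is the sparsemax map of Martins and Astudillo (2016). Then take one of two steps.

- **Labeled step**, with probability $\varepsilon/(1+\varepsilon)$. Take the next example $(x_s,y_s)$ of $S$. Multiply $w(h)$ by $\beta$ if $h(x_s)\ne y_s$.
- **Unlabeled step**, otherwise. Draw a fresh input $x_s$. Multiply $w(h)$ by $\exp\big(a\varepsilon\,d(g_s(x_s),h(x_s))\big)$.

Stop after the $n$-th labeled step. Let $T$ be the number of unlabeled steps, which has mean $n/\varepsilon$. Let $E$ be the sum of $d(g_s(x_s),y_s)$ over the labeled steps. Output
$$g^a=\frac1T\sum_{s\text{ unlabeled}}g_s,\qquad b^a=\min\Big\{1,\frac{E+\Lambda}{\varepsilon T}\Big\}.$$
If $T=0$, output any predictor and $b^a=1$.

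The unlabeled steps raise the weight of the hypotheses that disagree with the current surrogate. This pulls the surrogate toward any accurate hypothesis that it would otherwise certify poorly.

**Theorem 3.** *Suppose that $L\le n/5$. With probability at least $1-\delta$, we have $R(g^a)\le b^a$ for all $a\in\mathcal A$ and, simultaneously for all posteriors $Q$ and all predictors $f$,*
$$\min_{a\in\mathcal A}\big\{b^a+d_{\mathcal D}(g^a,f)\big\}\le 2F\Big(\widehat R_S(Q),\frac{\mathrm{KL}(Q\|P)+2}{n}\Big)+d_{\mathcal D}(Q,f)+20\sqrt{\frac Ln}+2\sqrt\varepsilon .$$
*When $\widehat R_S(Q)=0$, the largest $a\in\mathcal A$ satisfies this bound.*

The target may depend on $S$ and on the surrogates themselves. Certifying the disagreements on a fresh set $U$ adds $O(\sqrt{L/m})$, by Hoeffding's inequality and a union bound over $\mathcal A$.

### 3.3 Optimality of the Curve

Theorem 3 prepares fewer than $n$ surrogates. The next result shows that no list of subexponential length does better.

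**Theorem 4.** *Let $0\le r<u$ and $\theta,\rho\ge0$ with $2u+\theta\le1$, and let $\kappa>\Gamma(r,u)+\rho$. For each $n$, there are a binary problem $\mathcal D$, a prior $P$ and a randomized training algorithm with the following property.*

*Consider any list of at most $e^{\rho n}$ predictors, which may depend on $\mathcal D$ and $S$ but not on the training seed. With probability tending to 1, the trained target $f$ satisfies both statements below.*

1. *Some $h$ has $\widehat R_S(h)\le r$, $\ln\frac1{P(h)}\le\kappa n$ and $d_{\mathcal D}(h,f)=\theta$.*
2. *Every $g$ in the list has $R(g)+d_{\mathcal D}(g,f)\ge2u+\theta-n^{-1/2}$.*

Now let $\varepsilon\to0$ in Theorem 3, and let $u\uparrow F(r,\kappa)$ and $\rho\downarrow0$ in Theorem 4. For $\kappa>0$, the optimal worst-case certificate from $e^{o(n)}$ blind surrogates is then asymptotically
$$2F(r,\kappa)+\theta,$$
whenever this value is at most 1.

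## 4 Worked Examples

**A surrogate that errs on purpose.** Take one input whose label is 1 with probability $0.6$. The Bayes classifier has risk $0.4$. It gives the opposite classifier, whose risk is $0.6$, the value $0.4+1=1.4$. Now predict class 1 with probability $3/4$. The risk rises to $0.45=\frac98\cdot0.4$. The two constant classifiers receive the values $0.7$ and $1.2$, each at most twice their risk. If this input has small probability and all the models are correct elsewhere, every number scales down, so the same ratios occur for non-vacuous bounds.

**A posterior over the candidates is not enough.** Take $N\ge3$ binary classifiers whose error sets split $U$ into equal parts, and let $B'_j=1/N$. Every mixture of them has error $1/N$. Its disagreement with its least weighted member is at least $\frac2N(1-\frac1N)$, so it loses a factor $3-2/N$. A blind surrogate must therefore be allowed to leave the convex hull of the candidates.

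**Compressed models that fit the data.** Since $F(0,\kappa)=\kappa/(2\ln2)$, one surrogate certifies every $\ell$-bit model with zero training error at the level
$$\frac{\ell+3}{n}+20\sqrt{L/n}+2\sqrt\varepsilon .$$
For small $\ell/n$, the tailored certificate is about $0.69\,\ell/n$, and the factor-3 guarantee is about $2.08\,\ell/n$. Ignoring sampling terms, the exact price of blindness in this regime is $1/\ln2\approx1.44$.

## 5 Conclusion

The disagreement term can be controlled without seeing the target. For arbitrary certified candidates, the optimal price is a factor 2, and reaching it costs a factor 9/8 on the surrogate's own bound. For PAC-Bayes and compressed candidates, the optimal certificate is $2F(r,\kappa)+\theta$.

These are worst-case results for the zero-one loss, and we ran no experiments. The linear program of Theorem 1 applies directly to trained networks. The algorithm of Theorem 3 needs exact posterior votes and about $n/\varepsilon$ unlabeled inputs, and we do not claim that it is practical for deep models. We do not know whether its curve can be reached without unlabeled training data.

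## Appendix A. Results From the Literature

**Hoeffding's lemma and inequality.** If $X\in[0,1]$, then $\mathbb E\,e^{t(X-\mathbb EX)}\le e^{t^2/8}$ for all real $t$. The average of $m$ independent copies of $X$ exceeds $\mathbb EX$ by more than $\sqrt{\ln(1/\delta)/(2m)}$ with probability at most $\delta$. The same holds for the lower tail.

**Change of measure (Donsker–Varadhan).** For bounded $\varphi$ and every $Q$, we have $\mathbb E_Q\,\varphi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_P\,e^{\varphi}$.

**Minimax theorem (von Neumann).** Consider finitely many affine functions on a polytope. If each convex combination of them is nonpositive at some point, then they are all nonpositive at a common point.

**Optional stopping.** A nonnegative supermartingale that starts at 1 has expectation at most 1 at any almost surely finite stopping time.

## Appendix B. Proofs of the Main Results

### B.1 Proof of Theorem 1

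We first treat a single input whose label distribution is known.

**Lemma S1.** *For every $c\in[2,3]$ and $p\in\Delta_C$, there is $g\in\Delta_C$ such that, for all $q\in\Delta_C$,*
$$d(g,p)\le\alpha(c)\,d(q,p)\qquad\text{and}\qquad d(g,p)+d(g,q)\le c\,d(q,p).$$

*Proof.* By linearity, it suffices to consider vertices $q$. Assume that $p_1$ is the largest coordinate of $p$. Put $r=1-p_1$, $\gamma_j=p_1-p_j$ and $e=\sum_jg_j\gamma_j$, so that $d(g,p)=r+e$. We need
$$e\le(\alpha(c)-1)\,r\qquad\text{and}\qquad r+e+1-g_j\le c(r+\gamma_j)\ \text{ for all }j. \tag{3}$$

Let $\tau_0\in(0,1]$ solve $\sum_{j\ge1}(\tau_0-c\gamma_j)_+=1$. For $\tau\le\tau_0$, set $g_j=(\tau-c\gamma_j)_+$ for $j\ge2$, and give the remaining mass to class 1. Then $g_1\ge\tau_0$, and so $g_j\ge\tau-c\gamma_j$ for every $j$. The second part of (3) therefore follows from
$$\tau\ge1+e-(c-1)r. \tag{4}$$

*Step 1: some $\tau$ gives equality in (4).* Take $\tau=\tau_0$, and let $k$ be the size of the support of $g$. On the support we have $c\gamma_j=\tau_0-g_j$, so
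$$ce=\tau_0-\|g\|_2^2\le\tau_0-1/k .$$
Summing $cp_j=c(1-r)-\tau_0+g_j$ over the support gives $k(c-cr-\tau_0)+1\le c$. Equivalently, $cr\ge c-\tau_0-(c-1)/k$. Combining the two estimates,
$$c\,[1+e-(c-1)r]\le c\tau_0-c(c-2)(1-1/k)\le c\tau_0 .$$
Thus (4) holds at $\tau_0$. It fails for $\tau<-1$. By continuity, some $\tau\le\tau_0$ gives equality, and we fix this value.

*Step 2: bounding $e$.* Let $l$ be the number of classes $j\ge2$ with $g_j>0$. If $l=0$, then $e=0$ and we are done. Otherwise, let $\gamma<1$ be the mean of their gaps $\gamma_j$, and let $G=l(\tau-c\gamma)$ be their total mass under $g$. We use three facts.

- We have $e\le G\gamma$, because $s\mapsto(\tau-cs)s$ is concave.
- We have $G\le l/(l+1)$, because each of these classes has mass at most $\tau\le g_1$.
- We have $r\ge l(1-\gamma)/(l+1)$, because their total probability $l(1-r-\gamma)$ under $p$ is at most $r$.

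Equality in (4) now gives
$$\frac Gl+c\gamma\le1+G\gamma-(c-1)\frac{l(1-\gamma)}{l+1}.$$
Put $v=G(l+1)/l\le1$ and $z=\gamma/(1-\gamma)$. Multiplying by $(l+1)/(1-\gamma)$ and rearranging, we get
$$v+z\big[2(c-1)+(l-1)(c-1-v)\big]\le1-l(c-2).$$
Since $l\ge1$ and $v\le1\le c-1$, this implies $v+2(c-1)z\le3-c$. By the first and third facts and the AM–GM inequality,
$$\frac er\le vz\le\frac{(3-c)^2}{8(c-1)}. \qquad\blacksquare$$

*Proof of Theorem 1.* Consider the polytope
$$\mathcal K=\{\eta\in\Delta_C^m:\ d_U(h_j,\eta)\le B'_j\text{ for all }j\}.$$
By Hoeffding's inequality and a union bound, $\mathbf y\in\mathcal K$ with probability at least $1-2\delta$. We work on this event.

*Existence.* For each vertex $\eta$ of $\mathcal K$ and each $j$, consider the two affine functions of $g\in\Delta_C^m$ given by
$$d_U(g,\eta)-\alpha(c)B'_j\qquad\text{and}\qquad d_U(g,\eta)+d_U(g,h_j)-cB'_j .$$
Take any convex combination of all these functions. The term $d_U(g,\eta)$ is affine in $\eta$ and has coefficient 1 in each function. The combination is therefore unchanged if we replace every $\eta$ by the overall weighted average $\bar\eta\in\mathcal K$.

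Choose each $g_i$ by Lemma S1 with $p=\bar\eta_i$. Then, for every $j$,
$$d_U(g,\bar\eta)\le\alpha(c)\,d_U(h_j,\bar\eta)\le\alpha(c)B'_j,$$
$$d_U(g,\bar\eta)+d_U(g,h_j)\le c\,d_U(h_j,\bar\eta)\le cB'_j .$$
The combination is thus nonpositive at this $g$. By the minimax theorem, a single $g$ makes all the functions nonpositive. With $b=\max_{\eta\in\mathcal K}d_U(g,\eta)$, we obtain
$$b\le\alpha(c)B'_j\quad\text{and}\quad b+d_U(g,h_j)\le cB'_j\qquad\text{for all }j. \tag{5}$$

*The linear program.* Since $\mathcal K$ is nonempty, linear programming duality shows that $\max_{\eta\in\mathcal K}d_U(g,\eta)\le b$ if and only if some $\mu\in\mathbb R_{\ge0}^N$ satisfies
$$\sum_j\mu_jB'_j+\frac1m\sum_{i=1}^m\max_{y}\Big[d(g_i,y)-\sum_j\mu_j\,d(h_j(x_i),y)\Big]\le b. \tag{6}$$
With one auxiliary variable for each maximum, (5) and (6) are linear constraints in $(g,b,\mu)$. We have just shown that they are feasible.

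Every solution satisfies (1), because $\mathbf y\in\mathcal K$. It satisfies (2) by the triangle inequality. Finally, $d_U(f,\mathbf y)\le b+d_U(g,f)$, and Hoeffding's inequality for $f$ gives the last claim. $\blacksquare$

### B.2 Proof of Proposition 2

Let $h_j$ be the classifier that always predicts $j$. Write $p=\Pr(y=1)$, and let $t$ be the probability that $g$ predicts class 1.

If $p=\frac12$, then $R(g)=\frac12$ and the two disagreements sum to 1. Adding the two assumed inequalities gives $2\le c$.

For the second claim, put $z=\frac p{1-p}=\frac{c+1}{2(c-1)}\ge1$. The inequality for $h_2$ reads $p+2t(1-p)\le cp$. Hence $t\le(c-1)z/2=(c+1)/4$, and
$$\frac{R(g)}{R(h_1)}=1+(1-t)(z-1)\ge1+\frac{3-c}{4}\cdot\frac{3-c}{2(c-1)}=\alpha(c). \qquad\blacksquare$$

### B.3 Proof of Theorem 3

The first lemma shows that a labeled step pays for both the error and the disagreement of the projected vote.

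**Lemma S2.** *Let $a\in(0,\ln2)$ and $q\in\Delta_C$, and let $g$ be the projection of $\sigma q$ onto $\Delta_C$. For every class $y$,*
$$a\,[d(g,y)+d(g,q)]\le-\ln\big(\beta+(1-\beta)q_y\big).$$

*Proof.* The function $\psi(s)=-\frac1a\ln(\beta+(1-\beta)s)$ is convex. It satisfies $\psi(\frac12)=1$, $\psi'(\frac12)=-\sigma$, $\psi(1)=0$ and $\psi'(1)=-2(1-e^{-a})/a\le-1$. Hence, on $[0,1]$,
$$\psi(s)\ge1+\tfrac\sigma2-\sigma s\qquad\text{and}\qquad\psi(s)\ge1-s. \tag{7}$$
We must show that $2-g_y-\langle g,q\rangle\le\psi(q_y)$.

The projection has the form $g_y=(\sigma q_y-t)_+$ for some real $t$. Let $k$ be the size of its support. Summing over the support gives $t\le(\sigma-1)/k$. We also have $\sigma\langle g,q\rangle=\|g\|_2^2+t\ge\frac1k+t$. Therefore
$$2-g_y-\langle g,q\rangle\le2-\sigma q_y+\frac{(\sigma-1)t-1/k}{\sigma}\le2-\sigma q_y+\frac{\sigma-2}{k}.$$
Since $\sigma>2$, the first bound in (7) settles the case $k\ge2$.

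Suppose that $k=1$, so that $g$ is a vertex $j$. For $y=j$, the claim is the second bound in (7). For $y\ne j$, we have $q_j-q_y\ge1/\sigma$ and $q_j+q_y\le1$. Thus
$$\sigma q_y-q_j=\tfrac{\sigma-1}2(q_j+q_y)-\tfrac{\sigma+1}2(q_j-q_y)\le\tfrac\sigma2-1 .$$
It follows that $2-q_j\le1+\frac\sigma2-\sigma q_y\le\psi(q_y)$. $\blacksquare$

Let $I_s$ be the indicator that step $s$ is labeled. Its mean $\pi=\varepsilon/(1+\varepsilon)$ satisfies $\varepsilon(1-\pi)=\pi$.

**Lemma S3.** *Let $\xi_s$ be martingale differences for the history of the algorithm, with $|\xi_s|\le I_s+\varepsilon(1-I_s)$. If $L\le n/5$, then their sum over the run is at most $\Lambda$ with probability at least $1-e^{-L}$.*

*Proof.* Put $t=\sqrt{L/(5n)}\le\frac15$ and $X_s=t\xi_s-5t^2I_s$. Then $|X_s|\le2t$ on labeled steps and $|X_s|\le t\varepsilon$ on unlabeled steps. Conditionally on the past,
$$\mathbb E\,e^{X_s}\le1+\mathbb EX_s+\mathbb EX_s^2\le1-5t^2\pi+4t^2\pi+t^2\varepsilon\pi\le1 .$$
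The run has exactly $n$ labeled steps. By optional stopping and Markov's inequality, with probability at least $1-e^{-L}$,
$$\sum_s\xi_s\le5tn+L/t=2\sqrt{5nL}\le\Lambda. \qquad\blacksquare$$

*Proof of Theorem 3.* For a given $a$, write
$$\nu=\varepsilon T,\qquad D_s=d(g_s(x_s),Q_s(x_s)),\qquad V(Q)=\varepsilon\sum_{s\text{ unlabeled}}d(g_s(x_s),Q(x_s)).$$

*Step 1: four events.* Apply Lemma S3 to the three sequences
$$\varepsilon(1-I_s)R(g_s)-I_s\,d(g_s(x_s),y_s),\qquad[\varepsilon(1-I_s)-I_s]D_s,\qquad I_s-\varepsilon(1-I_s).$$
They are martingale differences, because $g_s$ and $Q_s$ are fixed before step $s$, both kinds of step use a fresh draw from $\mathcal D$, and $\varepsilon(1-\pi)=\pi$. Each of the following therefore fails with probability at most $e^{-L}$:
$$\nu R(g^a)\le E+\Lambda,\qquad\varepsilon\sum_{\text{unlabeled}}D_s\le\sum_{\text{labeled}}D_s+\Lambda,\qquad\nu\ge n-\Lambda. \tag{8}$$

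For a fixed $h$, Hoeffding's lemma and optional stopping show that
$$\exp\sum_{s\text{ unlabeled}}\Big(\sqrt\varepsilon\,\big[d_{\mathcal D}(g_s,h)-d(g_s(x_s),h(x_s))\big]-\frac\varepsilon8\Big)$$
has expectation at most 1. We integrate over $h\sim P$, apply Markov's inequality, and change measure. Except with probability $e^{-L}$, every $Q$ then satisfies
$$\nu\,d_{\mathcal D}(g^a,Q)\le V(Q)+\frac{\nu\sqrt\varepsilon}8+\sqrt\varepsilon\,\big(\mathrm{KL}(Q\|P)+L\big). \tag{9}$$

Since $4|\mathcal A|e^{-L}\le\delta$, the inequalities (8) and (9) hold for all $a$ with probability at least $1-\delta$. We work on this event. The first inequality in (8) gives $R(g^a)\le b^a$.

*Step 2: choosing $a$.* Fix $Q$, and put $r=\widehat R_S(Q)$, $K=\mathrm{KL}(Q\|P)$ and $u=F(r,\frac{K+2}n)$. We may assume that $u\le1$, since the claim is otherwise trivial.

Let $\lambda(a)=-\ln(2e^{-a}-1)=\ln(1/\beta)$, which is nonnegative and increasing. For $a^*=\ln(2-r/u)$, substitution gives
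$$2a^*u-r\lambda(a^*)=\Gamma(r,u)=\frac{K+2}n,$$
where $r\lambda(a^*)$ is read as 0 if $r=0$. In particular, $a^*\ge1/n$. Take $a=\lfloor na^*\rfloor/n$, which belongs to $\mathcal A$ and is its largest element when $r=0$. Rounding lowers $2au$ by at most $2/n$ and does not increase $\lambda$. Hence
$$\lambda(a)\,nr+K\le2aun. \tag{10}$$
This also gives $K\le1.4\,n$.

*Step 3: the potential.* Let $W=\int w\,dP$, which starts at 1.

A labeled step multiplies $W$ by $\beta+(1-\beta)Q_s(x_s)_{y_s}$. By Lemma S2, it lowers $\ln W$ by at least $a[d(g_s(x_s),y_s)+D_s]$.

By Hoeffding's lemma, an unlabeled step raises $\ln W$ by at most $a\varepsilon D_s+a^2\varepsilon^2/8$.

Summing over the run and using the second inequality in (8), the final value of $W$ satisfies
$$\ln W\le-aE+a\Lambda+a\nu\varepsilon/8 .$$
On the other hand, a change of measure gives $\ln W\ge aV(Q)-\lambda(a)nr-K$. Together with (10), these two bounds yield
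$$E+V(Q)\le2un+\Lambda+\nu\varepsilon/8. \tag{11}$$

*Step 4: conclusion.* Put $Z=b^a+d_{\mathcal D}(g^a,Q)-\sqrt\varepsilon/4$, so that $Z\le2$. We have $\nu b^a\le E+\Lambda$ and $K+L\le1.6\,n$. Combining these with (9) and (11) gives
$$\nu Z\le2un+2\Lambda+1.6\,n\sqrt\varepsilon .$$
If $Z\ge0$, the last inequality in (8) gives $nZ\le\nu Z+2\Lambda$. So, whatever the sign of $Z$, we have $Z\le2u+4\Lambda/n+1.6\sqrt\varepsilon$. Therefore
$$b^a+d_{\mathcal D}(g^a,Q)\le2u+20\sqrt{L/n}+2\sqrt\varepsilon .$$
The triangle inequality $d_{\mathcal D}(g^a,f)\le d_{\mathcal D}(g^a,Q)+d_{\mathcal D}(Q,f)$ completes the proof. $\blacksquare$

### B.4 Proof of Theorem 4

We use the random-coding argument of Shannon (1959) to produce many equally good targets. We then show that no predictor is close to more than a few of them.

*The problem.* Let $M=\lfloor e^{\kappa n}\rfloor$ and $\mathcal X=\{0,1\}^M\cup\{\bullet,\circ\}$, with labels in $\{0,1\}$. An example is drawn as follows.

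- With probability $2u$, the input is uniform on the cube and the label is an independent fair coin.
- With probability $\theta$, the example is $(\bullet,0)$.
- Otherwise, the example is $(\circ,0)$.

Let $h_j(x)$ be the $j$-th coordinate of $x$ on the cube, and 0 elsewhere. Let $P$ be uniform on $h_1,\dots,h_M$.

The training algorithm draws $J$ uniformly from $\mathcal J=\{j:\widehat R_S(h_j)\le r\}$, and takes $J=1$ if this set is empty. It outputs the target $f$ that equals $h_J$ except that $f(\bullet)=1$. The first claim holds with $h=h_J$ whenever $\mathcal J$ is nonempty.

*The set $\mathcal J$ is large.* Let $n'$ be the number of training inputs in the cube. With probability tending to 1, we have $|n'-2un|\le n^{2/3}$. Given $n'$, the error counts of the $h_j$ are independent $\mathrm{Binomial}(n',\frac12)$ variables. By Stirling's formula, each of them is at most $rn$ with probability at least
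$$\binom{n'}{\lfloor rn\rfloor}2^{-n'}=e^{-n\Gamma(r,u)+o(n)} .$$
Put $\zeta=\frac12(\kappa-\Gamma(r,u)-\rho)>0$. By Chebyshev's inequality, $|\mathcal J|\ge e^{(\rho+\zeta)n}$ with probability tending to 1.

*Each predictor is close to few targets.* Fix a predictor $g$. Let $t(x)$ be its probability of predicting 1, and put
$$\omega_j=\mathbb E\big[(2t(x)-1)(2h_j(x)-1)\big],$$
where $x$ is uniform on the cube. The functions $2h_j-1$ are orthonormal there, so Bessel's inequality gives $\sum_j\omega_j^2\le1$. Hence at most $n$ indices satisfy $\omega_j>n^{-1/2}$.

The cube contributes $u$ to $R(g)$ and $u(1-\omega_J)$ to $d_{\mathcal D}(g,f)$. The point $\bullet$ contributes exactly $\theta$ to their sum, because $f$ is wrong there. Thus
$$R(g)+d_{\mathcal D}(g,f)\ge2u+\theta-u\,\omega_J .$$

The second claim can therefore fail for at most $ne^{\rho n}$ values of $J$. Given $S$ and the list, $J$ is uniform on $\mathcal J$. When $|\mathcal J|\ge e^{(\rho+\zeta)n}$, the probability of failure is at most $ne^{-\zeta n}$, which tends to 0. $\blacksquare$
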